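\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Miner's Dilemma Has a Unique Pure Nash Equilibrium\\ for Any Number of Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a pool block withholding attack, a mining pool places some of its miners in a rival pool, where they collect rewards but discard the blocks they find. The game in which pools choose these attacks is Eyal's ``miner's dilemma''. Wang and Chen proved that it has a unique pure Nash equilibrium when there are two pools, and conjectured the same for $N$ pools. We prove this for Eyal's original game, in which infiltrators are loyal to the pool that sends them. The number of pools, their sizes and the mining power outside them are all arbitrary. The proof describes rewards by a random walk and shows that the Jacobian of the equilibrium conditions is positively oriented at every equilibrium. It also shows that the equilibrium is a locally Lipschitz function of the mining powers. For Wang and Chen's extension, in which some infiltrators betray, we obtain a unique pure equilibrium when the outside mining power is positive and the betrayal rate is below a threshold that depends on the instance. Larger betrayal rates remain open.
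\end{abstract}

\section{Introduction}

Bitcoin \cite{nakamoto} pays for each block that solves a proof-of-work puzzle. A single miner finds such a solution very rarely, so miners join pools and share their income. A pool measures the work of its members by the partial solutions they submit, and pays them in proportion to it.

This rule also pays a member who submits partial solutions and throws full solutions away. Eyal \cite{eyal} observed that a pool can profit by sending such members into other pools. He modeled the choice as a non-cooperative game among any number of pools, and showed that honest mining by all pools is never an equilibrium. The game is now called the miner's dilemma.

If the pools do not mine honestly, what do they do? The model answers this question only if it singles out an outcome. For two pools it does. Alkalay-Houlihan and Shah \cite{as} proved that a pure Nash equilibrium exists, and Wang and Chen \cite{wc} proved that it is unique. Wang and Chen also allowed a fraction $p$ of the infiltrators to betray their own pool by reporting full solutions. After experiments with three pools, they conjectured that for every $N$ the pure Nash equilibrium is unique and the pure price of anarchy is at most $2$.

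The two-pool proof of uniqueness eliminates variables until one quartic equation remains. With $N$ pools there are $N(N-1)$ variables, rewards circulate along cycles of attacks, and it is not known in advance who attacks whom. The standard criterion of Rosen \cite{rosen} is not available either: Wang and Chen found numerically that it already fails for two pools.

We prove the uniqueness statement of the conjecture for the original game, $p=0$, with no restriction on the pools. Our contributions are as follows.
\begin{enumerate}
\item We characterize the pure Nash equilibria through the hitting probabilities of a random walk, and bound these probabilities in terms of the number of attacking pools. (Sections \ref{sec:char} and \ref{sec:bounds})
\item We show that a Rosen-type inequality holds at each equilibrium, in the directions that matter there, with weights chosen from that equilibrium. (Theorem \ref{regular})
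\item We prove that every $N$-player miner's dilemma without betrayal has exactly one pure Nash equilibrium, which is locally Lipschitz in the mining powers. (Theorem \ref{main})
\item We compute the equilibrium in two families of games. When the outside mining power is positive, we also extend uniqueness to all $p$ below an instance-dependent threshold. (Section \ref{sec:special})
\end{enumerate}
We do not prove uniqueness for every $p\in[0,1)$, and we treat the price of anarchy only for identical pools.

The paper is organized as follows. Section \ref{sec:model} defines the game and the random walk. Section \ref{sec:char} gives the equilibrium conditions, and Section \ref{sec:bounds} derives bounds from them. Section \ref{sec:regular} uses the bounds to control the Jacobian, and Section \ref{sec:unique} deduces uniqueness. Section \ref{sec:special} contains the special cases.

\section{Related Work}

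Rosenfeld \cite{rosenfeld} described block withholding, and Luu et al.\ \cite{luu} showed that it can be profitable for a single attacker. Eyal \cite{eyal} introduced the game studied here. Beyond two pools, he found a symmetric equilibrium for identical pools. Our theorem shows that those games have no other pure equilibrium. The results of \cite{as,wc} on two pools are the closest to ours.

Zhao \cite{zhao} raised the case of three or more distinct pool sizes, and argued that no equilibrium exists in a topological formulation that assigns individual miners to pools. In Eyal's game there is no such obstruction. Chen et al.\ \cite{chen} changed the reward rule by giving a bonus to the finder of a block. With suitable bonuses, honest mining becomes an equilibrium for any number of pools, and they proved that it is unique for two sufficiently small pools.

Proving uniqueness by checking the sign of a Jacobian at equilibria only is a classical method, used for Cournot games by Kolstad and Mathiesen \cite{km}. We apply it through Robinson's theorem on complementarity problems \cite{robinson}. Our work lies in establishing the sign. The main tool, Lemma \ref{identity}, is a vector-valued analogue of the familiar Dirichlet form identity for Markov chains.

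\section{Model}\label{sec:model}

There are $N\ge2$ pools, indexed by $[N]=\{1,\dots,N\}$. Pool $i$ has mining power $m_i>0$. A further power $t\ge0$ mines honestly and neither attacks nor is attacked. Let $M=\sum_{i\in[N]}m_i$ and $m=M+t$. Pool $i$ sends power $x_{ij}\ge0$ into each pool $j\ne i$, subject to $\sum_{j\in[N]}x_{ij}\le m_i$, where $x_{ii}=0$. We say that $i$ \emph{attacks} $j$ if $x_{ij}>0$. The total attacking power is $X=\sum_{i,j\in[N]}x_{ij}$. Infiltrators are loyal everywhere except in Section \ref{sec:betrayal}.

\subsection{Reward Functions}

It is convenient to treat the network itself as node $0$. Put
\[
m_0=t,\qquad x_{i0}=m_i-\sum_{j\in[N]}x_{ij},\qquad
b_j=\sum_{i\in[N]}x_{ij},\qquad c_j=m_j+b_j\quad(0\le j\le N).
\]
Thus $x_{i0}$ is the honest power of pool $i$, and $c_0=m-X$ is the effective power of the system. One unit of honest power earns $r_0=1/c_0$. Pool $i$ divides its direct income and its income from infiltration among members of total power $c_i$. Its average reward $r_i$, which it maximizes, therefore satisfies
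\begin{equation}\label{reward}
c_ir_i=\sum_{j=0}^N x_{ij}r_j .
\end{equation}
If $c_0=0$, all rewards are zero. Such a profile is not an equilibrium, since any pool gains by mining. We assume $c_0>0$ from now on.

Let $L$ be the matrix on $\{0,\dots,N\}$ with diagonal entries $c_j$, entries $L_{ij}=-x_{ij}$ for $i\in[N]$ and $j\neq i$, and zeros elsewhere. Then $Lr=e_0$, where $e_j$ denotes a unit vector. Let $v_i=r_i/r_0$ be the reward of pool $i$ relative to honest mining, and let $u_i=1-v_i$. Equation \eqref{reward} is equivalent to each of
\begin{equation}\label{uv}
c_iu_i=b_i+\sum_{j\in[N]}x_{ij}u_j,\qquad
c_iv_i=m_i-\sum_{j\in[N]}x_{ij}u_j .
\end{equation}
Summing over $i$ gives $\sum_{i\in[N]}m_iv_i=M-X$.

\subsection{Reward Flow}

We follow one coin through the system. From node $j$ it moves to pool $k$ with probability $\pi_{kj}=x_{kj}/c_j$, and it stops with probability $m_j/c_j$. It stops almost surely. Hence $G=L^{-1}$ exists, and $c_iG_{ij}$ is the expected number of visits to $i$ from $j$, counting the start.

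For a pool $i$, let $f_{ij}$ be the probability that a coin starting at $j$ ever visits $i$, and let $g_{ij}=1-f_{ij}$. Then
\begin{equation}\label{harm}
g_{ii}=0,\qquad c_jg_{ij}=m_j+\sum_{k\in[N]}x_{kj}g_{ik}\quad(0\le j\le N,\ j\ne i).
\end{equation}
Write $g_i=\min_{j\in[N]\setminus\{i\}}g_{ij}>0$. Splitting the walk at its visits to $i$ gives
\begin{equation}\label{green}
G_{ij}=G_{ii}f_{ij},\qquad r_i=G_{ii}f_{i0},\qquad
\frac1{G_{ii}}=m_i+\sum_{k\in[N]}x_{ki}g_{ik}\in[c_ig_i,\,c_i].
\end{equation}
By \eqref{uv}, $u_i=\sum_{j\in[N]}G_{ij}b_j\ge b_i/c_i$. In particular, an attacked pool has $u_i>0$. Together with \eqref{harm} we obtain, for distinct pools $i$ and $j$,
\begin{equation}\label{basic}
0\le v_j\le \frac{m_j}{c_j}\le g_{ij},\qquad\qquad g_{i0}\ge(1-\pi_{i0})g_i .
\end{equation}

A \emph{direction} $\delta$ assigns a change $\delta_{kl}$ to each $x_{kl}$, with $\delta_{kk}=0$ and $\sum_{l=0}^N\delta_{kl}=0$. A prime followed by $[\delta]$ denotes the derivative along $\delta$. The matrix $L$ is affine in $x$, and $L'[\delta]=\sum_{k,l}\delta_{kl}(e_l-e_k)e_l^\top$. Differentiating $Lr=e_0$ gives
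\begin{equation}\label{deriv}
r'[\delta]=-GL'[\delta]r,\qquad
r''[\delta,\tilde\delta]=-GL'[\delta]r'[\tilde\delta]-GL'[\tilde\delta]r'[\delta].
\end{equation}
By \eqref{green}, for any vector $y$ and any pool $i$,
\begin{equation}\label{row}
-\big(GL'[\delta]y\big)_i=G_{ii}\sum_{k,l}\delta_{kl}(g_{il}-g_{ik})y_l .
\end{equation}

\section{Characterization of Nash Equilibrium}\label{sec:char}

When pool $i$ moves power from honest mining to pool $j$, equations \eqref{deriv} and \eqref{row} give
\begin{equation}\label{phi}
\frac{\partial r_i}{\partial x_{ij}}=-G_{ii}r_0\,\Phi_{ij},\qquad\text{where}\quad \Phi_{ij}=g_{i0}-v_jg_{ij}.
\end{equation}
The next lemma shows that the first-order conditions are sufficient, and that the constraint $x_{i0}\ge0$ never binds.

\begin{lemma}\label{char}
A strategy profile with $c_0>0$ is a pure Nash equilibrium if and only if
\begin{equation}\label{ncp}
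\Phi_{ij}\ge0\quad\text{and}\quad x_{ij}\Phi_{ij}=0\qquad\text{for all distinct pools }i,j.
\end{equation}
In this case $x_{i0}>0$, and hence $r_i>0$, for every pool $i$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{char}]
We begin with an observation.
\begin{quote}
$(*)$ If pool $i$ attacks some pool, then it attacks every pool $j\ne i$ with $g_{ij}=g_i$.
\end{quote}
Indeed, $f_{ij}=1-g_i>0$. If $x_{ij}=0$, then $f_{ij}=\sum_{k\ne i}\pi_{kj}f_{ik}\le(b_j/c_j)f_{ij}<f_{ij}$, which is impossible.

Suppose $x_{i0}=0$, and take a pool $j\ne i$ with $g_{ij}=g_i$. Then $x_{ij}>0$ by $(*)$, and $\Phi_{ij}\ge g_iu_j>0$ by \eqref{basic}. So \eqref{ncp} fails, and pool $i$ gains by lowering $x_{ij}$. Thus both equilibria and solutions of \eqref{ncp} have all $x_{i0}>0$. Necessity now follows from \eqref{phi}.

For sufficiency, let $x$ satisfy \eqref{ncp}. Fix $i$, put $\bar r=r_i(x)$, and let the strategy of pool $i$ vary over the convex set where $c_0>0$. Consider
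\[
\Psi=g_{i0}+\bar r\Big(m_i+\sum_{k\in[N]}x_{ki}g_{ik}\Big)=1+\frac{\bar r-r_i}{G_{ii}},
\]
where the equality is \eqref{green}. Each $g_{ij}$ is a sum over walks that avoid $i$. The probability of such a walk is a constant times a product of factors $1/c_l$, and each $c_l$ is positive and affine in the strategy of pool $i$. These probabilities are log-convex, so $\Psi$ is convex.

At $x$ we have $\Psi=1$ and $\partial\Psi/\partial x_{ij}=r_0\Phi_{ij}$. By \eqref{ncp}, $x$ minimizes $\Psi$. Hence $\Psi\ge1$, that is, $r_i\le\bar r$, for every deviation with $c_0>0$. A deviation with $c_0=0$ earns nothing.
\end{proof}

\section{Bounds at Equilibrium}\label{sec:bounds}

In this section and the next, we fix a pure Nash equilibrium. A pair of pools $(i,j)$ is \emph{tight} if $\Phi_{ij}=0$. Pool $i$ is \emph{active} if some pair $(i,j)$ is tight. Every attacker is active. Let $A$ be the set of active pools, and let $n=|A|$.

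Label the pools so that $v_1\ge v_2\ge\dots\ge v_N$. We do not assume that pool $1$ is the largest pool, or that it is active. Put $1^*=2$, and $i^*=1$ for $i\ne1$. Define
\[
\tau_i=\frac1{g_i}-1,\qquad T=\sum_{i\ne1}\tau_i,\qquad \beta=\frac{b_1}{c_1v_1}.
\]
The number $\tau_i$ measures the strongest attack of pool $i$, and it is zero if $i$ attacks nobody. The first lemma shows that the pools other than pool $1$ are weak in total.

\begin{lemma}\label{weak}
Suppose $n\ge2$.
\begin{enumerate}
\item[(a)] Every active pool $i$ has $g_{ii^*}=g_i$, $\;g_{i0}=v_{i^*}g_i$ and $\pi_{i0}\ge u_{i^*}$.
\item[(b)] $u_1\le1/n$. If pool $1$ is active, then $(n-1)u_1\le v_2$.
\item[(c)] $T\le b_1/m_1\le\beta\le u_1/v_1\le1/(n-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{weak}]
(a) Some tight pair $(i,j)$ has $g_{ij}=g_i$. This follows from $(*)$ if $i$ attacks some pool. Otherwise $g_{ij}=1$ for all pools $j\ne i$, and any tight pair will do. Then
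\[
g_{i0}=v_jg_i\le v_{i^*}g_i\le v_{i^*}g_{ii^*}\le g_{i0},
\]
so equality holds throughout. Now \eqref{basic} gives $v_{i^*}\ge1-\pi_{i0}$.

(b) Sum $\pi_{i0}\ge u_{i^*}$ over $A$, and use $\sum_i\pi_{i0}\le1$ and $u_2\ge u_1$.

(c) For active $i\ne1$, part (a) and \eqref{harm} give $c_1g_i\ge m_1+(b_1-x_{i1})g_i$. This says $m_1\tau_i\le x_{i1}$. Summing gives $T\le b_1/m_1$. The other inequalities follow from $c_1v_1\le m_1$, $\;b_1/c_1\le u_1$ and (b).
\end{proof}

Pool $1$ may attack much more heavily than the others. We next show that its attacks have nearly the same strength on all its rivals. Let $\Gamma=\max_{l\in[N]\setminus\{1\}}g_{1l}$.

\begin{lemma}\label{even}
Suppose $n\ge2$, and let $l\neq1$ be a pool with $g_{1l}=\Gamma$. Then $(1-\beta)\Gamma\le v_l$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{even}]
For $k\ne l$ we have $\pi_{kl}\le f_{kl}\le1-g_k\le\tau_k$. So \eqref{harm} gives
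\begin{equation}\label{step1}
\frac{m_l}{c_l}=\Gamma-\sum_{k\ne1,l}\pi_{kl}g_{1k}\ge\Gamma(1-T+\tau_l).
\end{equation}
We claim that
\begin{equation}\label{step2}
m_l\le c_lv_l\,(1+\tau_l/v_1).
\end{equation}
This is clear from \eqref{uv} if $l$ attacks nobody. Otherwise $l$ is active. Each pool $j$ that it attacks has $v_j\ge v_jg_{lj}=g_{l0}$, so $u_j\le v_jf_{l0}/g_{l0}$. By \eqref{uv} and \eqref{reward},
\[
m_l-c_lv_l\le\frac{f_{l0}}{g_{l0}}\sum_{j\in[N]}x_{lj}v_j=\frac{f_{l0}}{g_{l0}}(c_lv_l-x_{l0}).
\]
By \eqref{green}, $f_{l0}x_{l0}=\pi_{l0}v_l/G_{ll}\ge c_lv_l\pi_{l0}g_l$. By \eqref{basic}, $f_{l0}-\pi_{l0}g_l\le1-g_l$. Hence $m_l-c_lv_l\le c_lv_l(1-g_l)/g_{l0}$. Since $g_{l0}=v_1g_l$, this is \eqref{step2}.

Combining \eqref{step1} and \eqref{step2} gives
\[
\frac{v_l}{\Gamma}\ge\frac{1-T+\tau_l}{1+\tau_l/v_1}.
\]
The right side is a monotone function of $\tau_l\in[0,T]$. At $0$ it equals $1-T\ge1-\beta$. At $T$ it equals $1-T/(v_1+T)$, and $T\le b_1/m_1$ gives
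\[
\frac{T}{v_1+T}\le\frac{T}{v_1(1+T)}\le\frac{b_1}{v_1c_1}=\beta.\qedhere
\]
\end{proof}

Attacking heavily lowers the reward of pool $1$, which makes it a poor target. So if other pools are active, the attacks of pool $1$ cannot be too heavy.

\begin{lemma}\label{top}
Suppose $n\ge2$ and pool $1$ is active. Then $g_1\ge v_2\ge\frac{n-1}{n+1}$. If $n\ge3$, then also $\Gamma\le\frac n{n-1}g_1$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{top}]
We have $g_1=g_{12}\ge v_2$, so $g_{10}=v_2g_1\ge v_2^2$.

Assume $v_2<\frac{n-1}{n+1}$. Lemma \ref{weak} gives $u_1<\frac1{n+1}$ and $\beta<\frac1n$. Lemma \ref{even} then gives $\Gamma\le v_2/(1-\beta)<1$. So pool $1$ attacks some pool, and $u_1>0$ by \eqref{uv}.

Let $k\ne1$ be active. Then $m_k\ge x_{k0}\ge c_0u_1$, and \eqref{basic} gives $b_k\ge m_k(1-\Gamma)/\Gamma$. By \eqref{green}, $G_{11}b_1\ge\beta v_1$ and $c_0G_{11}=v_1/f_{10}\ge v_1/(1-v_2^2)$. Therefore
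\[
u_1=G_{11}\Big(b_1+\sum_{k\ne1}f_{1k}b_k\Big)
\ge\beta v_1+(n-1)\,\frac{u_1v_1}{1-v_2^2}\cdot\frac{(1-\Gamma)^2}{\Gamma}.
\]
The function $(1-\Gamma)^2/\Gamma$ decreases on $(0,1]$, so
\[
\frac{(1-\Gamma)^2}{\Gamma}\ge\frac1{v_2}\Big(1-\beta-2v_2+\frac{v_2^2}{1-\beta}\Big)\ge\frac{(1-v_2)^2-\beta(1-v_2^2)}{v_2}.
\]
Dividing the previous inequality by $u_1$, we obtain
\[
1\ge\frac{v_1}{u_1}\,\beta+\frac{(n-1)v_1}{v_2}\Big(\frac{1-v_2}{1+v_2}-\beta\Big).
\]
Here $v_1/u_1>n$, $\;(n-1)v_1/v_2>n$ and $\frac{1-v_2}{1+v_2}>\frac1n>\beta$. The right side thus exceeds $n\beta+n(\frac1n-\beta)=1$, a contradiction.

For the last claim, take $l$ as in Lemma \ref{even}. Then
\[
(1-\beta)\Gamma^2\le v_lg_{1l}\le g_{10}=v_2g_1\le g_1^2 .
\]
For $n\ge3$ we have $1-\beta\ge\frac{n-2}{n-1}\ge(\frac{n-1}n)^2$, which completes the proof.
\end{proof}

\begin{corollary}\label{load}
If $n\ge3$, then $b_j\le\frac54m_j$ for every pool $j$.
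\end{corollary}

\begin{proof}[Proof of Corollary \ref{load}]
If a pool $k\ne1$ attacks $j$, then $m_j/c_j\ge v_j\ge g_{k0}=v_1/(1+\tau_k)\ge\frac23\cdot\frac23$. If only pool $1$ attacks $j$, then $m_j/c_j=g_{1j}\ge\frac12$. If nobody attacks $j$, then $b_j=0$.
\end{proof}

\section{Regularity of Nash Equilibrium}\label{sec:regular}

Call a direction $\delta$ \emph{tight} if, for distinct pools $i$ and $j$, we have $\delta_{ij}=0$ unless $(i,j)$ is tight. The signs of its entries are not restricted. This section proves the following theorem.

\begin{theorem}\label{regular}
At every pure Nash equilibrium there are weights $\omega_i>0$, $i\in A$, such that
\[
Q:=r_0\sum_{(i,j)\ \mathrm{tight}}\omega_i\,\delta_{ij}\,\Phi_{ij}'[\delta]>0
\]
for every nonzero tight direction $\delta$.
\end{theorem}

We first derive a formula for $Q$ that holds for all weights. We then choose the weights separately for $n\le2$ and $n\ge3$.

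\subsection{Decomposition along the Reward Flow}

Add a formal node $\infty$ with $g_{i\infty}=1$. For $i\in A$ and $l\in\{0,\dots,N,\infty\}$, put $d_{il}=\omega_ig_{il}$. Define bilinear forms on $\mathbb R^A$ by
\[
C_l(y,z)=\sum_{k,i\in A}(d_{kl}+d_{il}-d_{ik})\,y_kz_i,\qquad
K(y,z)=\sum_{k,i\in A}(d_{ki}-d_{ik})\,y_kz_i .
\]
Write $C_l[z]=C_l(z,z)$ and $B_l(y,z)=C_l[y]+K(y,z)$. We use three properties of these forms.
\begin{enumerate}
\item[(P1)] $C_l(y,z)-C_l(z,y)=K(y,z)$ for every $l$.
\item[(P2)] If $l\in A$, then $C_l(e_l,z)=0$ for every $z$, because $d_{ll}=0$.
\item[(P3)] Let $0\le j\le N$, and suppose that $j\notin A$ or $z_j=0$. Then, by \eqref{harm},
\[
c_jC_j[z]=m_jC_\infty[z]+\sum_{l\in[N]}x_{lj}C_l[z].
\]
\end{enumerate}

Fix a tight direction $\delta$, and let $\delta^k$ be the part of it that changes the strategy of pool $k$. For $0\le l\le N$, define $z^l\in\mathbb R^A$ by
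\[
z^l_k=-\,r_l'[\delta^k]/r_l .
\]
This is the relative loss that the move of pool $k$ causes at node $l$. Since $\delta$ is tight, \eqref{phi} gives $z^k_k=0$ for $k\in A$.

\begin{lemma}\label{identity}
For all weights,
\begin{equation}\label{id}
2Q=C_0[z^0]+\sum_{j=0}^N r_j\Big(m_jC_\infty[z^j]+\sum_{l\in[N]}x_{lj}\,B_l(z^l-z^j,\,z^j)\Big).
\end{equation}
Moreover, if $z^0=\dots=z^N=0$, then $\delta=0$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{identity}]
Put $s^l_k=r_l\delta_{kl}$. Since $\Phi_{ij}=0$ on tight pairs, differentiating \eqref{phi} gives
\[
Q=-\sum_{i\in A}\frac{\omega_i}{G_{ii}}\,r_i''[\delta^i,\delta].
\]
By \eqref{deriv} and \eqref{row},
\[
-\frac{r_i''[\delta^i,\delta]}{G_{ii}}=\sum_{l=0}^N\sum_{k\in A}\Big(g_{il}\,s^l_iz^l_k+(g_{il}-g_{ik})\,s^l_kz^l_i\Big).
\]
Hence $Q=\sum_{l=0}^NC_l(s^l,z^l)$.

Now read the equation $Lr'[\delta^k]=-L'[\delta^k]r$ in row $l\ne k$. Using \eqref{reward}, it says
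\[
s^0_k=z^0_k,\qquad s^l_k=\sum_{j=0}^Nx_{lj}r_j\,(z^l_k-z^j_k)\quad(l\in[N],\ l\ne k).
\]
This proves the last claim of the lemma. By (P2), the coordinate $k=l$ of the first argument of $C_l$ is irrelevant. Therefore
\[
Q=C_0[z^0]+\sum_{l\in[N]}\sum_{j=0}^Nx_{lj}r_j\,C_l(z^l-z^j,\,z^l).
\]
By (P1),
\[
2C_l(z^l-z^j,z^l)=C_l[z^l]-C_l[z^j]+B_l(z^l-z^j,z^j).
\]
Multiply by $x_{lj}r_j$ and sum. By \eqref{reward}, the first terms add up to $\sum_{l\in[N]}c_lr_lC_l[z^l]$. By (P3), the second terms add up to $-\sum_{j=0}^Nr_j\big(c_jC_j[z^j]-m_jC_\infty[z^j]\big)$. Since $c_0r_0=1$, this gives \eqref{id}.
\end{proof}

\subsection{At Most Two Active Pools}

Here we can make $K$ vanish, so that every term in \eqref{id} is nonnegative.

\begin{proof}[Proof of Theorem \ref{regular} for $n\le2$]
There is nothing to prove if $n=0$. Otherwise, by Lemma \ref{identity}, it suffices to choose weights for which $K=0$, all $C_l$ are positive semidefinite, and $C_0$ and $C_\infty$ are positive definite.

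If $A=\{i\}$, take $\omega_i=1$. Then $K=0$ and $C_l[z]=2g_{il}z^2$. We have $g_{i\infty}=1$, and $g_{i0}>0$ because $g_{i0}=v_jg_{ij}$ for a tight pair $(i,j)$.

If $A=\{i,k\}$, take $\omega_i=1/g_{ik}$ and $\omega_k=1/g_{ki}$. Then $K=0$, $\;C_i[z]=2z_k^2$ and $C_k[z]=2z_i^2$. By Lemmas \ref{weak}(c) and \ref{top}, both weights lie in $[1,3]$. Say $\omega_i\ge\omega_k$. The matrix of $C_\infty$ has diagonal entries $2\omega_i,2\omega_k$ and off-diagonal entries $\omega_i+\omega_k-1$. Its determinant is
\[
2(\omega_i+\omega_k)-(\omega_i-\omega_k)^2-1\ge4\omega_k-1>0,
\]
because $0\le\omega_i-\omega_k\le2$. So $C_\infty$ is positive definite. By (P3), the form of an inactive pool is a convex combination of $C_\infty$, $C_i$ and $C_k$, so it is positive semidefinite. Finally, (P3) gives $c_0C_0[z]\ge2x_{i0}z_k^2+2x_{k0}z_i^2$, and $x_{i0},x_{k0}>0$.
\end{proof}

\subsection{General Case}

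For $n\ge3$ we cannot in general make $K$ vanish. Instead, we use Section \ref{sec:bounds} to bring all $d_{il}$ with $l\in[N]\setminus\{i\}$ close to $1$. Put
\[
\epsilon=\frac1{2n-1}\le\frac15,\qquad \epsilon_1=\epsilon,\qquad
\epsilon_i=\frac{\tau_i}{2+\tau_i}\ \ (i\ne1),\qquad
\omega_i=\frac{1-\epsilon_i}{g_i}\ \ (i\in A).
\]
For active $i\ne1$ we have $\omega_i=1+\epsilon_i$ and $g_{il}\in[g_i,1]$. If pool $1$ is active, we use Lemma \ref{top} and $(1-\epsilon)\frac n{n-1}=1+\epsilon$. In both cases,
\begin{equation}\label{close}
|d_{il}-1|\le\epsilon_i\qquad(i\in A,\ l\in[N]\setminus\{i\}).
\end{equation}
The function $\tau/(2+\tau)^2$ increases on $[0,2]$, and $T\le\frac1{n-1}$. Hence
\[
\sum_{i\ne1}\epsilon_i^2\le T\cdot\frac{T}{(2+T)^2}\le\epsilon^2 .
\]
In particular, every $\epsilon_i\le\epsilon$, and $\sum_{i\in A}\epsilon_i^2\le2\epsilon^2$.

Let $E$ be the matrix on $A$ with zero diagonal and $E_{ik}=d_{ik}-1$ for $i\ne k$. Let $\sigma$ be the Frobenius norm of its symmetric part, and let $\alpha\ge0$ be given by $\alpha^2=\sum_{k<i}(E_{ki}-E_{ik})^2$. Then
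\[
\sigma^2+\frac{\alpha^2}2=\sum_{i,k}E_{ik}^2\le\frac{2(n-1)}{(2n-1)^2}\le\frac4{25}.
\]
Using the Cauchy--Schwarz inequality for the last bound, we get
\begin{equation}\label{small}
\sigma\le\frac25,\qquad\alpha<1,\qquad\sigma+\frac\alpha2\le\frac{\sqrt6}5<0.49 .
\end{equation}
Below, $|z|$ is the Euclidean norm.

\begin{lemma}\label{forms}
Let $n\ge3$ and $z\in\mathbb R^A$.
\begin{enumerate}
\item[(a)] If $l$ is a pool, and $l\notin A$ or $z_l=0$, then $C_l[z]\ge\frac12|z|^2$.
\item[(b)] $C_\infty[z]\ge(1-\sigma-\frac6{35})|z|^2$.
\item[(c)] $C_0[z]\ge(1-\sigma-\frac{68}{135})|z|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{forms}]
Let $Z=\sum_kz_k$. For any $\gamma>\frac12$,
\[
C_l[z]=|z|^2-z^\top Ez+(2\gamma-1)Z^2+2Z\sum_k(d_{kl}-\gamma)z_k .
\]
Completing the square in $Z$ gives
\[
C_l[z]\ge\Big(1-\sigma-\frac{S}{2\gamma-1}\Big)|z|^2,\qquad\text{where}\quad S=\sum_{k:\,z_k\ne0}(d_{kl}-\gamma)^2 .
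\]

(a) Take $\gamma=1$. By \eqref{close}, $S\le2\epsilon^2\le\frac2{25}$, and $1-\frac25-\frac2{25}>\frac12$.

(b) Take $\gamma=1+\epsilon$. Here $d_{k\infty}=\omega_k$, which lies in $[1,1+\epsilon]$ for $k\ne1$. If pool $1$ is active, Lemma \ref{top} gives $1-\epsilon\le\omega_1\le(1-\epsilon)\frac{n+1}{n-1}=1+3\epsilon$. Whether or not it is active, $S\le(n+3)\epsilon^2$. So
\[
\frac S{2\gamma-1}\le\frac{n+3}{4n^2-1}\le\frac6{35}.
\]

(c) Take $\gamma=1-\epsilon$. By Lemma \ref{weak}(a), $d_{k0}=(1-\epsilon_k)v_{k^*}$. For $k\ne1$,
\[
-\frac\gamma n\le-\gamma u_1\le d_{k0}-\gamma\le\epsilon\le\frac\gamma n .
\]
If pool $1$ is active, Lemma \ref{top} gives $|d_{10}-\gamma|=\gamma u_2\le\frac{2\gamma}{n+1}$. Since $\frac1n\le\frac2{n+1}$, in either case
\[
\frac S{2\gamma-1}\le\frac{\gamma^2}{2\gamma-1}\Big(\frac{n-1}{n^2}+\frac4{(n+1)^2}\Big)\le\frac{16}{15}\cdot\frac{17}{36}=\frac{68}{135}.\qedhere
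\]
\end{proof}

\begin{lemma}\label{edge}
Let $n\ge3$, let $l$ be a pool, and let $y,z\in\mathbb R^A$. If $l\notin A$ or $y_l+z_l=0$, then $B_l(y,z)\ge-\frac\alpha2|z|^2$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{edge}]
We have $K(y,z)=\sum_{k<i}(E_{ki}-E_{ik})(y_kz_i-y_iz_k)$. The Cauchy--Schwarz inequality and Lagrange's identity give $|K(y,z)|\le\alpha|y||z|$. If $l\notin A$, Lemma \ref{forms}(a) then gives
\[
B_l(y,z)\ge\tfrac12|y|^2-\alpha|y||z|\ge-\tfrac12\alpha^2|z|^2,
\]
and $\alpha<1$.

If $l\in A$, write $z=\hat z+z_le_l$ and $y=\hat y-z_le_l$, where $\hat y_l=\hat z_l=0$. By (P1) and (P2),
\begin{align*}
C_l[y]&=C_l[\hat y]-z_lK(\hat y,e_l),\\
K(y,z)&=K(\hat y,\hat z)+z_lK(\hat y,e_l)-z_lK(e_l,\hat z).
\end{align*}
Split $\alpha^2=\alpha_1^2+\alpha_2^2$, where $\alpha_2^2$ collects the pairs that contain $l$. Adding the two lines gives
\[
B_l(y,z)\ge\tfrac12|\hat y|^2-\alpha_1|\hat y||\hat z|-\alpha_2|z_l||\hat z|\ge-\tfrac12\alpha_1^2|\hat z|^2-\alpha_2|z_l||\hat z| .
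\]
If $\alpha=0$, we are done. Otherwise use $\alpha_1^2\le\alpha_1^2/\alpha$ and $2\alpha_2|z_l||\hat z|\le\alpha z_l^2+\alpha_2^2|\hat z|^2/\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{regular} for $n\ge3$]
Since $z^l_l=0$ for $l\in A$, Lemma \ref{edge} applies to every term $B_l(z^l-z^j,z^j)$ of \eqref{id}. The total coefficient of these terms for a given $j$ is $r_jb_j$. This is at most $1$ for $j=0$, and at most $\frac54r_jm_j$ for $j\in[N]$ by Corollary \ref{load}. We drop the nonnegative term $r_0m_0C_\infty[z^0]$ and apply Lemma \ref{forms}:
\[
2Q\ge\Big(1-\frac{68}{135}-\sigma-\frac\alpha2\Big)|z^0|^2+\Big(1-\frac6{35}-\sigma-\frac{5\alpha}8\Big)\sum_{j\in[N]}r_jm_j|z^j|^2 .
\]
By \eqref{small}, the first coefficient exceeds $1-0.504-0.49>0$. The second exceeds $1-0.172-\frac54\cdot0.49>0$. By Lemma \ref{identity}, some $z^j$ is nonzero. Hence $Q>0$.
\end{proof}

\section{Uniqueness of Nash Equilibrium}\label{sec:unique}

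Theorem \ref{regular} is a local statement. To make it global, we let the outside power grow to infinity and show that the number of equilibria cannot change on the way. Recall that a \emph{P-matrix} is a square matrix whose principal minors are all positive.

\begin{theorem}[Robinson \cite{robinson}]\label{rob}
Let $F(x,a)$ be continuously differentiable near $(\bar x,\bar a)$, and consider the problem
\[
x\ge0,\qquad F(x,a)\ge0,\qquad x^\top F(x,a)=0 .
\]
Suppose that $\bar x$ solves it for $a=\bar a$. Suppose also that the principal submatrix of $\partial_xF(\bar x,\bar a)$ on the indices where $F(\bar x,\bar a)$ vanishes is a P-matrix. Then there are neighborhoods $U$ of $\bar x$ and $W$ of $\bar a$ such that, for each $a\in W$, the problem has exactly one solution in $U$. This solution is a Lipschitz function of $a$.
\end{theorem}

Robinson's own hypothesis is weaker. It asks that the block of indices with $\bar x_j>0$ be nonsingular and that its Schur complement in this submatrix be a P-matrix. Both hold when the whole submatrix is a P-matrix.

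\begin{theorem}\label{main}
For all $N\ge2$, $\;m_1,\dots,m_N>0$ and $t\ge0$, the miner's dilemma without betrayal has exactly one pure Nash equilibrium. It is a locally Lipschitz function of $(m_1,\dots,m_N,t)$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{main}]
Fix the pool sizes, and use $\theta=1/m\in(0,1/M]$ as the parameter in place of $t$. For pools $i$ and $j$, the quantities $v_j$ and $g_{ij}$ do not depend on $t$, and
\[
\Phi_{ij}(x,\theta)=1-v_jg_{ij}-\frac\theta{1-\theta X}\sum_{k\in[N]}x_{k0}f_{ik}.
\]
This formula also makes sense for $\theta=0$. It is rational in $x$, $\theta$ and the pool sizes, and it is smooth near every strategy profile with $\theta X<1$. Let $\mathcal S$ be the set of pairs $(x,\theta)$ in which $x$ is a strategy profile, $\theta\in[0,1/M]$, $\;\theta X<1$ and \eqref{ncp} holds. By Lemma \ref{char}, the fiber of $\mathcal S$ over $\theta>0$ is the set of pure Nash equilibria.

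\emph{The fiber over $\theta=0$ is a single point.} There $\Phi_{ij}=1-v_jg_{ij}$, which is positive whenever $x_{ij}>0$. So the only solution is $x=0$.

\emph{Theorem \ref{rob} applies at every point of $\mathcal S$.} A real matrix with positive definite symmetric part is a P-matrix, and multiplying rows by positive numbers preserves P-matrices. So for $\theta>0$ the hypothesis follows from Theorem \ref{regular}. At $(x,\theta)=(0,0)$ we have
\[
\Phi_{ij}'[\delta]=\frac1{m_j}\Big(\delta_{ij}+\sum_{k\in[N]}\delta_{kj}\Big),
\]
and this matrix is positive definite.

\emph{The set $\mathcal S$ is compact.} Let $\mu=\min_im_i$, and consider an equilibrium. If some pool is inactive, it mines honestly, so $M-X\ge\mu$. Otherwise $n=N\ge2$, and Lemma \ref{weak}(b) gives $\max_iv_i\ge\frac12$. Then $M-X=\sum_im_iv_i\ge\mu/2$. Hence $1-\theta X\ge\mu/(2M)$ throughout $\mathcal S$. The pairs $(x,\theta)$ that satisfy this bound form a compact set on which $\Phi$ is continuous, and $\mathcal S$ is closed in it.

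Now fix $\bar\theta\in[0,1/M]$. Its fiber is compact, and it is discrete by Theorem \ref{rob}, so it is finite. Choose small disjoint neighborhoods of its points. Every point of $\mathcal S$ has all $x_{i0}>0$, so all nonnegative vectors in these neighborhoods are strategy profiles. For $\theta$ near $\bar\theta$, each neighborhood contains exactly one point of the fiber over $\theta$. By compactness of $\mathcal S$, that fiber has no other points.

The size of the fiber is therefore locally constant on $[0,1/M]$. It equals one at $\theta=0$, so it equals one everywhere. The Lipschitz property follows from Theorem \ref{rob} with $(m_1,\dots,m_N,t)$ as the parameter.
\end{proof}

\section{Special Cases}\label{sec:special}

By Theorem \ref{main}, any solution of \eqref{ncp} is the whole set of pure equilibria. We use this to compute two examples, and then turn to betrayal. The pools are no longer labeled by the order of the $v_i$.

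\subsection{Symmetric Case}

The pure price of anarchy of \cite{as,wc} is $\mathrm{PPoA}=M/(M-X)$, evaluated at the worst pure equilibrium.

\begin{corollary}\label{symmetric}
If all $N$ pools have power $m_1$, the unique pure Nash equilibrium is $x_{ij}=um_1/(N-1)$ for $i\neq j$, where $u$ is the root in $(0,1/N]$ of
\[
(N-1)\,m_1(1-u)(1-Nu)=Ntu .
\]
Hence $\mathrm{PPoA}\le N/(N-1)$, with equality if and only if $t=0$.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{symmetric}]
By uniqueness, the equilibrium is invariant under permutations of the pools. The profile $x=0$ violates \eqref{ncp}, so $x_{ij}=um_1/(N-1)$ for some $u\in(0,1)$. Then $v_i=v:=1-u$, and \eqref{harm} gives $g_{ij}=g:=1/(1+\frac u{N-1})$. The condition $\Phi_{ij}=0$ reads
\[
vg\,(t+Nm_1v)=t+(N-1)m_1vg,
\]
which rearranges to the stated equation. That equation has exactly one root in $(0,1)$. The root is at most $1/N$, with equality only for $t=0$. Finally, $\mathrm{PPoA}=1/(1-u)$.
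\end{proof}

For $N=3$ this is the value $3/2$ that appears in the experiments of \cite{wc}.

\subsection{Extreme Equilibrium}

The next corollary extends the one-sided equilibrium of the two-pool game \cite{as}.

\begin{corollary}\label{extreme}
Let $t=0$ and $m_k\le m_1/4$ for all $k\ne1$. In the unique pure Nash equilibrium, pool $1$ is the only attacker. It attacks with exactly half of its power, and $x_{1k}=\dfrac{m_1m_k}{2(M-m_1)}$ for $k\ne1$.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{extreme}]
Put $v=(M-m_1)/c_0$, where $c_0=M-m_1/2$. For $k\ne1$ we have $v_k=g_{1k}=v$, and $g_{10}=v^2$. So $\Phi_{1k}=0$. Also $v_1=(1+v)/2=1-m_1/(4c_0)\ge v$. For $k\ne1$ we have $g_{kj}=1$ for all pools $j\ne k$, and $g_{k0}=1-m_k/c_0\ge v_1$. So $\Phi_{kj}\ge0$, and Lemma \ref{char} applies.
\end{proof}

\subsection{Betrayal}\label{sec:betrayal}

In the model of \cite{wc}, a fraction $p$ of the infiltrators report their full solutions. The direct income $x_{i0}r_0$ of pool $i$ in \eqref{reward} is then replaced by $(x_{i0}+pb_i)/(m-(1-p)X)$.

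\begin{corollary}\label{betrayal}
Fix $m_1,\dots,m_N>0$ and $t>0$. There is $p_0>0$, depending on these numbers, such that the game with betrayal has exactly one pure Nash equilibrium for each $p\in[0,p_0)$.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{betrayal}]
Since $t>0$, the rewards are smooth in $(x,p)$ on the whole strategy space. Let $x^*$ be the equilibrium for $p=0$. By \eqref{phi} and Theorem \ref{regular}, Theorem \ref{rob} applies at $x^*$ to $F_{ij}=-\partial r_i/\partial x_{ij}$. So for small $p$ the first-order conditions have exactly one solution $x(p)$ near $x^*$. As $p\to0$, equilibria can accumulate only at $x^*$. Hence for small $p$ the only possible equilibrium is $x(p)$.

To see that $x(p)$ is an equilibrium, apply Theorem \ref{rob} to the first-order conditions of pool $i$ alone, with $p$ and the other pools' strategies as parameters. This is allowed because a principal submatrix of a P-matrix is a P-matrix. For $p=0$ it shows that $x_i^*$ is an isolated best response to $x^*_{-i}$. The best responses are the minimizers of the convex function $\Psi$ in the proof of Lemma \ref{char}, so $x^*_i$ is the only one. For small $p$, every best response to $x_{-i}(p)$ is therefore near $x_i^*$. It satisfies the first-order conditions of pool $i$, so it equals $x_i(p)$.
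\end{proof}

\section{Conclusion}

With loyal infiltrators, the miner's dilemma has exactly one pure Nash equilibrium, whatever the number and sizes of the pools. The mining powers thus determine who attacks whom in equilibrium, how heavily, and how much power is wasted.

Uniqueness for all betrayal rates $p\in[0,1)$ remains open when $N\ge3$. The proof of Lemma \ref{identity} uses the fact that, to first order, a tight move of a pool leaves $v_i/c_0$ unchanged for that pool. This fails for $p>0$, and an extra cross term appears. It would also be interesting to know whether the game has other equilibria in mixed strategies, and whether best-response dynamics always reach the pure one.

\end{document}
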